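# Jeffreys priors for mixture weights: which components are switched off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jeffreys prior for the weights of a mixture with given components is often likened to a Dirichlet distribution with parameters between 1/2 and 1, and it has been recommended as conservative in the number of components. We ask how many components it can deprive of their weight before any data are seen, and which ones. For arbitrary components we prove a sharp Beta bound: the prior can switch off any strict minority of the components, and no larger set. For $k$ Gaussian components with random means and variances, the extreme case is typical. As $k$ grows, the prior removes the half with the largest variances, whatever their means. Reversing this choice takes of the order of $k^2$ observations. The prior also retains exactly one half of the components in every dimension.

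**Keywords:** Noninformative prior, mixture of distributions, Dirichlet prior, determinantal process, posterior consistency.

## 1. Introduction

A Bayesian analysis of the mixture

$$g(x)=\sum_{i=1}^k p_i f_i(x),\qquad \sum_{i=1}^k p_i=1, \tag{1}$$

requires a prior on the weights; see Frühwirth-Schnatter (2006) for a general account. This choice matters most when $k$ is deliberately taken large, since it then governs the fate of the superfluous components (Rousseau and Mengersen, 2011).

The Jeffreys prior for the weights, given the components, is a natural default. Bernardo and Girón (1988) identified it in two limiting cases. It is the Dirichlet distribution $\mathcal D(1/2,\dots,1/2)$ for components with disjoint supports, and it is uniform for coalescing components. They suggested that $\mathcal D(\lambda_1,\dots,\lambda_k)$ with $\lambda_i\in[1/2,1]$ should approximate it in between.

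Grazian and Robert (2015, 2018) showed that this prior is proper for all $k$; see also Fonseca et al. (2019). They observed numerically that its shape depends on the components, and described it as conservative in the number of important components. Their 2018 paper builds a default hierarchical prior on this property. The bounds behind these propriety results concern the unnormalized density, and they do not say where the prior mass lies. In other models with many parameters, Abbott and Machta (2023) have shown, mostly by computation, that Jeffreys priors can be strongly concentrated.

We therefore ask how many components the Jeffreys prior can switch off, and which ones it does switch off. To our knowledge the question has not been studied. The answer confirms the Dirichlet range of Bernardo and Girón for $k=2$ and refutes it for every $k\ge3$. For large Gaussian mixtures, the discrepancy is large enough to make the Jeffreys posterior inconsistent when all of these Dirichlet posteriors are consistent.

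Section 2 derives the identity on which the paper rests. Section 3 gives the sharp bound for arbitrary components, the limit and its rate for Gaussian components, and the sample size needed for consistency. Section 4 applies the results to the hierarchical prior, and Section 5 lists what remains open.

## 2. Jeffreys priors for the weights of a mixture

Let $f_1,\dots,f_k$, with $k\ge2$, be linearly independent probability densities with respect to a common measure, and let $V$ be their span. The weights range over the open simplex, and integrals are taken over $\{g>0\}$. Set

$$D(p)=\det\Big[\int \frac{f_if_j}{g}\Big]_{i,j\le k}.$$

The change of basis to $g,f_1-f_k,\dots,f_{k-1}-f_k$ has determinant $\pm1$. In $L^2(1/g)$, the first of these functions has norm one and is orthogonal to the others, whose Gram matrix is the Fisher information. Hence the Jeffreys prior is

$$\pi^J(p)\propto D(p)^{1/2}\le\prod_i p_i^{-1/2}. \tag{2}$$

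The inequality, which is the known propriety bound, follows from Hadamard's inequality and $f_i/g\le1/p_i$.

Andréief's identity gives

$$D(p)=\frac1{k!}\int\frac{\det[f_i(x_j)]^2}{g(x_1)\cdots g(x_k)}\,dx_1\cdots dx_k. \tag{3}$$

Once normalized, the integrand is the law $Q_p$ of a determinantal projection process with $k$ points (see Hough et al., 2006). Its intensity is

$$K_p(x)=\sum_{j=1}^k\frac{h_j(x)^2}{g(x)}, \tag{4}$$

where $h_1,\dots,h_k$ is any orthonormal basis of $V$ in $L^2(1/g)$. Thus $\int K_p=k$, and the choice $h_1=g$ shows that $K_p\ge g$.

For a set $A$ of indices, write

$$p(A)=\sum_{i\in A}p_i,\qquad r_A(x)=\frac{\sum_{i\in A}p_if_i(x)}{g(x)},\qquad a(A)=\int r_AK_p .$$

Here $r_A$ is the usual allocation probability, so $a(A)$ is the expected number of points of $Q_p$ allocated to $A$. Since $K_p\ge g$,

$$a(A)\ge p(A). \tag{5}$$

**Lemma 2.1.** *Let $0<|A|<k$. Under $\pi^J$, condition on the relative weights within $A$ and within $A^c$, and let $w$ be the conditional density of $\tau=\log\{p(A)/p(A^c)\}$. Then*

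$$(\log w)'=S:=|A|-\tfrac12\{a(A)+k\,p(A)\}. \tag{6}$$

*Moreover, $\mathbb E S=0$ and $\mathbb E S^2\le k/4$.*

*Proof.* Write $P=p(A)$, so that $\partial_\tau P=P(1-P)$. Lebesgue measure on the simplex is the product of $P^{|A|}(1-P)^{k-|A|}d\tau$ and a measure on the relative weights. Therefore

$$w\propto P^{|A|}(1-P)^{k-|A|}D^{1/2}.$$

The derivative $\partial_\tau\log g=r_A-P$ is bounded, so we may differentiate (3) under the integral. This gives $\partial_\tau\log D=kP-a(A)$, and (6) follows.

Since $\partial_\tau r_A=r_A(1-r_A)$, a second differentiation gives

$$\partial_\tau a(A)=\int r_A(1-r_A)K_p-\operatorname{Var}_{Q_p}\Big(\sum_j r_A(x_j)\Big)\le \frac k4 .$$

Hence $-S'\le k/4$, and both $S$ and $S'$ are bounded. As $w$ and $w'=Sw$ are integrable, $w$ vanishes at $\pm\infty$. Integration by parts yields $\mathbb ES=0$ and $\mathbb ES^2=-\mathbb ES'\le k/4$. ∎

We will often use the lemma in the form

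$$p(A)+\frac{a(A)}k=\frac{2|A|}k+O_P(k^{-1/2}), \tag{7}$$

which is uniform in $A$ and in the components. It holds trivially when $A$ is empty or contains all indices. In words, a group of components that attracts almost no points of $Q_p$ receives twice its share of the weight. The factor two comes from the square root in Jeffreys' rule.

## 3. Concentration of prior and posterior distributions

### 3.1 Characterization of the prior

#### 3.1.1 Arbitrary components

**Theorem 3.1.** *Let $A$ be a set of $j$ indices, with $0<j<k$.*

*(a) If $j<(k+1)/2$, then for any components $p(A)$ is stochastically smaller under $\pi^J$ than*

$$\mathrm{Beta}\Big(j,\ \frac{k+1}2-j\Big).$$

*This also holds conditionally on the relative weights within $A$ and within $A^c$. In particular, $\mathbb Ep_i\le2/(k+1)$ for every $i$.*

*(b) There is a sequence of $k$-component models along which $p(A)$ converges in distribution to this Beta law if $j<(k+1)/2$, and to $1$ otherwise.*

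*Proof.* (a) By (5) and (6), $(\log w)'\le j-(k+1)P/2$. The right side is the logarithmic derivative of the density of the logit of the stated Beta variable. The ratio of the two densities is therefore nonincreasing, which implies the stochastic order.

(b) Take the sample space $\{0,\dots,k-1\}$. Put $\varepsilon_i=\varepsilon^2$ for $i\in A$ and $\varepsilon_i=\varepsilon$ for $i\notin A$. Set $f_i(y)=\varepsilon_i\,i^y$ for $y\ge1$, with the remaining mass at $0$.

Adding the other columns to column $0$ shows that $\det[f_i(y)]$ is a polynomial in $\varepsilon$ equal to a Vandermonde determinant at $\varepsilon=1$. Hence the $f_i$ are linearly independent densities for all small $\varepsilon>0$.

Here $D=\det[f_i(y)]^2/\prod_yg(y)$, and $g(0)=1-O(\varepsilon)$ uniformly in $p$. Thus $\pi^J\propto(1+O(\varepsilon))F_\varepsilon$, where

$$F_\varepsilon(p)=\prod_{y=1}^{k-1}\Big(\sum_{i\notin A}p_i\,i^y+\varepsilon\sum_{i\in A}p_i\,i^y\Big)^{-1/2}.$$

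As $\varepsilon\downarrow0$, $F_\varepsilon$ increases to $(1-P)^{-(k-1)/2}$ times a function of the relative weights that is bounded away from $0$ and $\infty$. The limiting measure has marginal proportional to

$$P^{j-1}(1-P)^{(k+1)/2-j-1}\,dP .$$

If $j<(k+1)/2$, monotone convergence gives the Beta limit. Otherwise $\int F_\varepsilon\to\infty$, while the integral over $\{P\le1-\eta\}$ stays bounded for each $\eta>0$. Hence $P\to1$. ∎

For fixed $k$, the weight of a set of components can thus be made to vanish if and only if the set is a strict minority.

For $k=2$, the theorem places $p_1$ stochastically between $\mathrm{Beta}(1/2,1)$ and $\mathrm{Beta}(1,1/2)$, which are the extremes of the range of Bernardo and Girón. For $k\ge3$, the mean $\mathbb Ep_1$ can be arbitrarily small, whereas it is at least $1/(2k-1)$ throughout that range.

#### 3.1.2 Gaussian components

The example above is artificial, but ordinary Gaussian mixtures behave in the same way. Let $f_i=f_{\theta_i}$ be the density of $\mathcal N_d(\mu_i,\Sigma_i)$, where $\theta_i=(\mu_i,\Sigma_i)$. When $d=1$ we write $\Sigma_i=\sigma_i^2$.

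We draw the $\theta_i$ independently from a distribution $\rho$ with a Lebesgue density. The components are then almost surely linearly independent (Yakowitz and Spragins, 1968). Given the components, we draw $p$ from $\pi^J$ and form the mixing distribution

$$G_k=\sum_{i=1}^kp_i\,\delta_{\theta_i}.$$

**Theorem 3.2.** *Let $k\to\infty$.*

*(a) Let $d=1$, and let $s$ be a median of $\sigma$ under $\rho$. Then $G_k$ converges weakly, in probability, to $\rho(\,\cdot\mid\sigma\le s)$. Any fixed number of the pairs $(\theta_i,kp_i)$ converge jointly in distribution to independent copies of*

$$\big(\theta,\ 2E\,\mathbb I_{\sigma\le s}\big),$$

*where $\theta\sim\rho$ and $E$ is an independent standard exponential variable.*

*(b) For any $d$, the sequence $(G_k)$ is tight. Each of its limits in distribution is almost surely of the form $\rho(\,\cdot\mid\Sigma^{-1}\in\mathcal C)$, where $\rho(\Sigma^{-1}\in\mathcal C)=1/2$. The set $\mathcal C$, possibly random, is convex and stable under addition of positive semidefinite matrices.*

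The limit in (a) is the one produced by a uniform prior on the weights of the narrow half, with no weight on the wide half. By comparison, every Dirichlet prior with parameters in $[1/2,1]$ gives any half of the components an expected weight of at least $1/3$.

The proof shows that almost all points of $Q_p$ go to infinity, where only the widest components can attract them. Let $\Delta_i\le1$ be the $L^1$ distance from $f_i$ to the span of the other components. We bound it by conditioning on those components, as is done for the columns of a random matrix (Rudelson and Vershynin, 2008). Below, $C$ denotes constants that do not depend on $k$ or $p$.

**Lemma 3.1.** *(a) Let $N=\lceil k^{1/d}\rceil$. For $M>1$, let $\Theta_M$ be the set where $\mu\in[-M,M]^d$, $M^{-1}I\preceq\Sigma\preceq MI$, and the density of $\rho$ is at most $M$. Then*

$$\mathbb E\big[\mathbb I_{\theta_i\in\Theta_M}\log(1/\Delta_i)\big]\le C_M\,N\log N.$$

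*(b) If $d=1$ and $\rho$ has a bounded density supported on a compact rectangle of $\mathbb R\times(0,\infty)$, then $\mathbb E\log(1/\Delta_i)\le Ck$.*

*Proof.* We start with a variant of an inequality of Mahler (1962). Let $Z_1,\dots,Z_d$ be independent variables in the closed unit disc. Suppose that, for some $L\ge1$, we have $\Pr(|Z_m-z|<\eta)\le L\eta$ for all $m$, $z\in\mathbb C$ and $\eta>0$. Then

$$\mathbb E\log|Z_m-z|\ge\log(1+|z|)-\kappa,\qquad\kappa=1+\log(3L).$$

For $|z|\ge2$ this holds because $|Z_m-z|\ge(1+|z|)/3$. For $|z|<2$ it follows by integrating the probability bound.

Every coefficient of $b\prod_l(z-z_l)$ has modulus at most $|b|\prod_l(1+|z_l|)$. Factorizing in one variable at a time, we deduce that

$$\mathbb E\log|T(Z_1,\dots,Z_d)|\ge\log|c|-dN\kappa \tag{8}$$

for every polynomial $T$ of degree at most $N$ in each variable and every coefficient $c$ of $T$.

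Now fix the components other than $f_i$, and take frequencies $\xi_l\in\mathbb R^d$ indexed by $l\in\{0,\dots,N\}^d$. There are more than $k-1$ of them. We can therefore choose complex numbers $b_l$ with $\sum|b_l|=1$ such that $\psi(x)=\sum b_le^{\mathrm i\xi_l\cdot x}$ is orthogonal to each fixed component. Since $|\psi|\le1$,

$$\Delta_i\ge|F(\theta_i)|,\qquad F(\theta)=\int\psi f_\theta=\sum_lb_l\exp\big(\mathrm i\xi_l\cdot\mu-\tfrac12\xi_l^{\mathsf T}\Sigma\xi_l\big).$$

The function $-\log|F|$ is nonnegative. In both cases it thus suffices, up to a constant factor, to bound its mean for uniformly distributed parameters.

For (a), take $\xi_l=l/N$ and fix $\Sigma\preceq MI$. Then $F$ is a polynomial in the variables $Z_m=e^{\mathrm i\mu_m/N}$, where $\mu_m$ denotes here the $m$th coordinate of $\mu$. It has a coefficient of modulus at least $(N+1)^{-d}e^{-Md/2}$. For $\mu$ uniform on $[-M,M]^d$, inequality (8) applies with $L=CN$.

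For (b), we have $N=k$. Take $\xi_l=\sqrt{2l}$ and fix $\mu$. Then $F$ is a polynomial in $Z=e^{-\sigma^2}$ with a coefficient of modulus at least $1/(k+1)$. As $Z$ has a bounded density, (8) applies with $L=C$. ∎

**Lemma 3.2.** *Let $H\ge\max(1,\log k)$. Let $J$ be a set of indices such that $\Sigma_i\succeq\sigma_0^2I$ and $\Delta_i\ge e^{-H}$ for all $i\in J$. For all $p$, all $R\ge1$ and all integers $m\ge1$,*

$$\int_{|x|\le R}K_p\ \le\ k-|J|+m^d+k\,\frac{4^{-m}\exp\{C(R\sqrt H+R^2)\}}{\min_{|x|\le R}g(x)},$$

*where $C$ depends only on $d$ and $\sigma_0$.*

*Proof.* Let $h=\sum_{i\in J}c_if_i$. By the definition of $\Delta_i$, we have $|c_i|\le e^H\|h\|_1$. The Fourier transform of $h$ therefore satisfies

$$|\hat h(\xi)|\le\|h\|_1\min\big(1,\ e^{2H-\sigma_0^2|\xi|^2/2}\big).$$

Let $|x|\le R$, and let $\zeta\in\mathbb C$ with $|\zeta|\le2$. Apply Fourier inversion to the entire function $h$, and split the integral at $|\xi|=\sqrt{8H}/\sigma_0$. This gives

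$$|h(\zeta x)|\le\int|\hat h(\xi)|\,e^{2R|\xi|}\,d\xi\le\|h\|_1\,e^{C(R\sqrt H+R^2)}.$$

Let $V_0$ be the space of such $h$ whose partial derivatives of order less than $m$ all vanish at $0$. Its codimension in $V$ is at most $k-|J|+m^d$. For $h\in V_0$, the Schwarz lemma applied to $\zeta\mapsto h(\zeta x)$ yields

$$|h(x)|\le2^{-m}\|h\|_1\,e^{C(R\sqrt H+R^2)},\qquad|x|\le R.$$

Moreover, $\|h\|_1^2\le\int h^2/g$ by the Cauchy–Schwarz inequality.

In (4), take an orthonormal basis of $V$ that extends one of $V_0$. Each basis element outside $V_0$ contributes at most one to the integral. The last two inequalities bound the contributions of the others. ∎

*Proof of Theorem 3.2.*

**Step 1: the points go to infinity.** We claim that, for fixed $R\ge1$ and $c>0$,

$$\sup\Big\{\frac1k\int_{|x|\le R}K_p\ :\ \min_{|x|\le R}g\ge c\Big\}\longrightarrow0\quad\text{in probability}. \tag{9}$$

The supremum is over $p$, and it is zero if no $p$ qualifies.

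Apply Lemma 3.2 with $H=N^{3/2}$, $m=\lceil N^{7/8}\rceil$ and $J=\{i:\theta_i\in\Theta_M,\ \Delta_i\ge e^{-H}\}$. The last two terms of the bound are $o(k)$. By Lemma 3.1(a) and Markov's inequality, $\mathbb E(1-|J|/k)\le\rho(\Theta_M^c)+o(1)$. Letting $M\to\infty$ proves (9).

**Step 2: every limit is dominated by $2\rho$.** Theorem 3.1 gives $\mathbb EG_k\le2\rho$, so $(G_k)$ is tight. Let $G$ be a limit in distribution along a subsequence.

By a *box* we mean an open rational box with compact closure in the parameter space. We identify a box $A$ with the index set $\{i:\theta_i\in A\}$. By (7) and the law of large numbers,

$$G_k(A)+a(A)/k\longrightarrow2\rho(A)\quad\text{in probability}. \tag{10}$$

The mass of an open set is lower semicontinuous under weak convergence. Hence, almost surely, $G(A)\le2\rho(A)$ for all boxes, and so $G\le2\rho$. In particular, $G$ does not charge the boundaries of boxes, and the masses of finitely many boxes converge jointly in distribution.

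**Step 3: components with dominated tails attain the bound.** Say that the boxes $B_1,\dots,B_\ell$ *dominate* a box $A$ if

$$\omega(R):=\sup_{|x|>R}\ \frac{\sup_{\theta\in A}f_\theta(x)}{\max_l\inf_{\theta\in B_l}f_\theta(x)}\longrightarrow0\qquad(R\to\infty).$$

On the event $\min_lG_k(B_l)>\varepsilon$, the density $g$ has a fixed positive lower bound on each ball, and

$$a(A)\le\int_{|x|\le R}K_p+k\,\omega(R)/\varepsilon.$$

Combining this with (9) and (10), for $R$ large, gives

$$\Pr\big\{\min_lG_k(B_l)>\varepsilon,\ G_k(A)<2\rho(A)-\varepsilon\big\}\longrightarrow0.$$

The inequalities are strict, so the same event has probability zero for $G$. There are countably many choices of boxes and of rational $\varepsilon$. Since $G\le2\rho$, it follows that, almost surely, $G=2\rho$ on every box dominated by boxes of positive $G$-mass.

**Step 4: the form of the limit.** For unit vectors $u$, set

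$$q(u)=\inf\{u^{\mathsf T}\Sigma^{-1}u:(\mu,\Sigma)\in\operatorname{supp}G\}.$$

Let $\mathcal C$ be the set of symmetric matrices $\Lambda$ such that $u^{\mathsf T}\Lambda u\ge q(u)$ for all unit $u$. This set is convex and stable under addition of positive semidefinite matrices. The measure $G$ is carried by $\{\Sigma^{-1}\in\mathcal C\}$.

Let $\theta=(\mu,\Sigma)$ have $\Sigma^{-1}$ in the interior of $\mathcal C$. For each $u$, some support point $\theta'=(\mu',\Sigma')$ satisfies $u^{\mathsf T}\Sigma'^{-1}u<u^{\mathsf T}\Sigma^{-1}u$. This inequality persists, with a positive margin, on neighbourhoods of $u$, $\theta$ and $\theta'$. On these neighbourhoods, with $x/|x|$ near $u$, we get for some $c>0$

$$f_\theta(x)/f_{\theta'}(x)\le\exp(-c|x|^2+C|x|+C).$$

By compactness of the sphere, some box around $\theta$ is dominated by finitely many boxes of positive $G$-mass.

Step 3 now shows that $G=2\rho$ wherever $\Sigma^{-1}$ is interior to $\mathcal C$. The boundary of a convex set is Lebesgue null, and $G\le2\rho$. Hence $G$ is the restriction of $2\rho$ to $\{\Sigma^{-1}\in\mathcal C\}$. Since $G$ has mass one, (b) follows.

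When $d=1$, this set is $\{\sigma\le s\}$ for some median $s$. All medians give the same measure. The limit is therefore unique and deterministic, and convergence holds in probability.

**Step 5: individual weights when $d=1$.** Use the conditional form of Theorem 3.1(a) with $A=\{i\}$. Quantile coupling gives a variable $W_i\ge p_i$ with law $\mathrm{Beta}(1,(k-1)/2)$. It is independent of the collection formed by the components and the ratios $p_j/(1-p_i)$, $j\ne i$. By exchangeability,

$$\mathbb E\big|kp_i-kW_i\,\mathbb I_{\sigma_i\le s}\big|=\frac k{k+1}-\mathbb EG_k(\sigma\le s)+\mathbb EG_k(\sigma>s)\longrightarrow0.$$

Also, $kW_i$ converges in distribution to $2E$, and $kp_j/(1-p_i)-kp_j\to0$ in probability. Joint convergence follows by induction on the number of pairs. ∎

This behaviour is not shared by all location-scale families. Suppose that $f_i\le Mf_j$ for all $i,j$, as holds for Student components with common degrees of freedom and parameters in a compact set. Then $a(A)\le Mk\,p(A)$, and (7) gives

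$$p(A)\ge\frac{2|A|}{(M+1)k}-O_P(k^{-1/2}).$$

No positive fraction of such components is switched off.

#### 3.1.3 The weight left to the wide components

For the rest of Section 3, $d=1$ and $\rho$ has a bounded positive density on a compact rectangle $\Theta\subset\mathbb R\times(0,\infty)$, which is its support. The median $s$ of $\sigma$ is then unique.

**Theorem 3.3.** *Let $t>s$ and $B=\{i:\sigma_i\ge t\}$. For every $\eta>0$ there are $\gamma,c>0$ such that, for all large $k$, with probability at least $1-\eta$ over the components,*

$$\pi^J\{p(B)>e^{-\gamma k}\}\le e^{-ck^2}.$$

*Proof.* We may assume that $B$ is not empty. Choose $s'\in(s,t)$, and put

$$A=\{i:\sigma_i\le s'\},\qquad 4\delta=\rho(\sigma\le s')-\tfrac12>0,\qquad J=\{i:\Delta_i\ge e^{-Mk}\}.$$

For $M$ large, Lemma 3.1(b), Markov's inequality and the law of large numbers show that

$$k-|J|\le\delta k/2,\qquad|A|\ge(\tfrac12+3\delta)k$$

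with probability at least $1-\eta$, for all large $k$. Fix such components.

Apply Lemma 3.2 with $H=Mk$, $m=\lceil\delta k/2\rceil$ and $R=\beta\sqrt k$. Compactness of $\Theta$ gives $g\ge e^{-CR^2}$ on $[-R,R]$ for all $p$. For a small fixed $\beta>0$ and large $k$, we obtain

$$\int_{-R}^RK_p\le\delta k+1+k\,2^{-\delta k}e^{C(\beta\sqrt M+\beta^2)k}\le\delta k+2.$$

Since $s'<t$, there is $c_1>0$ such that $f_i(x)/f_j(x)\le e^{-c_1x^2}$ for all $i\in A$, $j\in B$ and large $|x|$. Define $\gamma=c_1\beta^2/3$. Then $r_A\le e^{-3\gamma k}/p(B)$ outside $[-R,R]$. Consequently, for large $k$,

$$p(B)\ge e^{-2\gamma k}\quad\Longrightarrow\quad a(A)\le2\delta k\quad\Longrightarrow\quad S\ge2\delta k,$$

where $S$ is the score (6).

Now condition as in Lemma 2.1. Since $B\subset A^c$, the weight $p(B)$ is a fixed multiple of $1/(1+e^\tau)$. If $p(B)>e^{-\gamma k}$ at $\tau$, then $p(B)\ge e^{-2\gamma k}$ on all of $[\tau,\tau+\gamma k]$. Integrating the score over this interval gives

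$$w(\tau)\le e^{-2\delta\gamma k^2}\,w(\tau+\gamma k).$$

Integration over these values of $\tau$ proves the result, with $c=2\delta\gamma$. ∎

### 3.2 Posterior distributions

We keep the assumptions of Section 3.1.3. The components are drawn once and then treated as known. The data $X_1,\dots,X_n$ are independent of them, and are i.i.d. from $g_0=\int f_\theta\,dG_0(\theta)$, where $G_0$ is a probability measure on $\Theta$. Both $n$ and $k=k_n$ tend to infinity.

We call the posterior *consistent* if, for every $\varepsilon>0$, its mass on $\{\|g-g_0\|_1>\varepsilon\}$ tends to zero in probability.

**Theorem 3.4.** *(a) Suppose that $n/k^2\to0$. For all $t>s$ and $\varepsilon>0$, the Jeffreys posterior probability that $\sum_{\sigma_i\ge t}p_i>\varepsilon$ tends to zero in probability, whatever $G_0$. In particular, this posterior is inconsistent when $g_0$ is a single Gaussian with $\sigma>s$.*

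*(b) If $n/k^2\to\infty$, the Jeffreys posterior is consistent for every $G_0$.*

*(c) If $n/k\to\infty$, the posterior derived from any Dirichlet prior with parameters in $[1/2,1]$ is consistent for every $G_0$.*

*Proof.* Every mixture $g_G=\int f_\theta\,dG$ over $\Theta$ satisfies $|\log g_G(x)|\le C(1+x^2)$.

(a) The likelihood ratio between any two weight vectors is at most

$$\exp\Big\{2C\sum_j(1+X_j^2)\Big\}=e^{O_P(n)}.$$

The posterior probability of an event is at most this factor times its prior probability. Theorem 3.3 gives the first claim, since $\eta$ is arbitrary.

For the second claim, choose $t$ strictly between $s$ and the standard deviation of $g_0$. The mixtures over $\Theta\cap\{\sigma\le t\}$ form a compact subset of $L^1$. Their tails are lighter than those of $g_0$, so this set is at a positive distance from $g_0$. By the first claim, the posterior concentrates on arbitrarily small neighbourhoods of it.

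(b) and (c). We first show that each prior density is at least $e^{-L_k}$ times the uniform density $(k-1)!$, with $L_k=o_P(n)$.

The Gram determinant $D(p)$ is the product of the squared distances, in $L^2(1/g)$, from each $f_i$ to the span of its predecessors. That norm dominates the $L^1$ norm, so $D(p)\ge\prod_i\Delta_i^2$. By (2), $\int D^{1/2}\le\Gamma(1/2)^k/\Gamma(k/2)$. Lemma 3.1(b) thus allows $L_k=O_P(k^2)$ for the Jeffreys prior.

For a Dirichlet prior, put $\lambda=\sum_i\lambda_i$. The ratio of its density to the uniform one is

$$\frac{\Gamma(\lambda)\,k^{k-\lambda}}{\Gamma(k)}\prod_i\frac{(kp_i)^{\lambda_i-1}}{\Gamma(\lambda_i)}\ge e^{-2k}.$$

Indeed, the first factor is at least one, $(kp_i)^{1-\lambda_i}\le e^{kp_i}$, and $\Gamma(\lambda_i)\le e$. So we may take $L_k=2k$.

We conclude by the prior mass argument of Schwartz (1965). The probability measures on $\Theta$ form a weakly compact set, on which $G\mapsto\log g_G(x)$ is continuous and has an integrable envelope. Hence the divergence $\mathrm{KL}(g_0,g_G)$ is continuous in $G$, and $n^{-1}\sum_j\log(g_0/g_G)(X_j)$ converges to it uniformly in $G$.

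Let $p^0$ be the weights obtained by moving the mass of $G_0$ to the nearest $\theta_i$. The $\theta_i$ become dense in $\Theta$, so the corresponding divergence is $o_P(1)$. For $0<\eta<1$, consider the set of weights $(1-\eta)p^0+\eta p'$, with $p'$ in the simplex. It has uniform probability $\eta^{k-1}$, and on it the divergence is at most $-\log(1-\eta)+o_P(1)$.

By Pinsker's inequality, the posterior mass of $\{\|g-g_0\|_1>\varepsilon\}$ is therefore at most

$$\exp\Big[-n\big\{\varepsilon^2/2+\log(1-\eta)-o_P(1)\big\}+L_k+k\log(1/\eta)\Big].$$

This tends to zero in probability when $\eta$ is small enough. ∎

## 4. Consequences for a hierarchical default prior

In the hierarchical model of Grazian and Robert (2015), the means and standard deviations are independent given two hyperparameters $(\mu_0,\zeta_0)$. The means are normal, and the standard deviations have density

$$\frac1{2\zeta_0}\,\mathbb I_{0<\sigma<\zeta_0}+\frac{\zeta_0}{2\sigma^2}\,\mathbb I_{\sigma>\zeta_0}.$$

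The two terms are meant to allow scales on either side of $\zeta_0$. The weights originally had a $\mathcal D(1/2,\dots,1/2)$ prior. Grazian and Robert (2018) replace it with the Jeffreys prior for the weights given the components.

**Corollary 4.1.** *Under the latter prior, given $(\mu_0,\zeta_0)$, the total weight of the components with $\sigma_i>\zeta_0$ tends to zero in probability as $k\to\infty$. The mixing distribution converges weakly, in probability, to the product of the normal law of the means and the uniform law on $(0,\zeta_0)$.*

*Proof.* The median of $\sigma$ is $\zeta_0$, and Theorem 3.2(a) requires no compactness. ∎

For large $k$, the change of prior on the weights thus deletes exactly the Pareto half of the prior on the scales. It does not make the prior sparse, since about $k/2$ components keep weights of order $1/k$.

## 5. Conclusion

The Jeffreys prior for mixture weights can switch off at most half of the components. Large Gaussian mixtures reach this limit, and the selection depends on the variances alone. For univariate components drawn in advance, the prior carries as much information as about $k^2$ observations. A Dirichlet prior is then the safer default when $k\ll n\ll k^2$.

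Two questions remain open. In dimension $d\ge2$, we have determined the mass and the general form of the retained set, but we have not identified it or shown that it is unique. Also, Theorem 3.4 does not cover the full hierarchical posterior, in which the components and $\zeta_0$ can adapt to the data.
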